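# Unbiased Shrinkage by Conditioning on a Scalar

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment is random, shrinking the coefficients on three or more Normal control variables improves on least squares without biasing the treatment effect. Spiess (2017) deduces this from a prediction theorem of Baranchik (1973). I give a short proof that relies on no earlier dominance result. Conditional on one chi-squared variable, the least-squares coefficients on the controls are exactly spherical Normal, and the denominator of the shrinkage factor is a fixed quadratic form in them. One integration by parts then gives the theorem, on the full James–Stein range of shrinkage constants. The proof also corrects the original statement at its smallest sample size, where both risks are infinite and the strict inequality holds only conditionally.

## Introduction

The James and Stein (1961) theorem on Normal means follows in a few lines from the integration by parts of Stein (1981). Is there a comparable proof for regression with random covariates, where loss is measured by their population covariance? The obvious approach conditions on the design. But dominance can fail for a fixed design (Huber and Leeb, 2013), so this approach leaves the main work to an average over a random matrix. I condition on a scalar instead, chosen so that dominance holds at each of its values.

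The result I prove is Theorem 1 of Spiess (2017), by which least squares is inadmissible among unbiased estimators of an exogenous treatment effect. Spiess reduces the claim to out-of-sample prediction, much as Brown (1990) does for an intercept. He then augments the sample in order to cite Baranchik (1973), whose theorem contains the difficulty. That theorem builds on Stein (1960) and is extended by Takada (1979). The earlier proofs, as I recall them, evaluate the risk through series expansions of noncentral distributions. The proof below replaces the whole chain, including Baranchik's theorem. It uses no series, noncentral distributions, or inverse-Wishart moments.

Several ingredients are classical. Regression coefficients under a Normal design have a multivariate $t$ distribution (Kshirsagar, 1961), and so are a scale mixture of Normals. Conditioning on a mixing variable is a known device in shrinkage estimation (Strawderman, 1974), and my density calculation is the usual Normal–Wishart conjugacy. The step I have not seen elsewhere is to choose the mixing variable so that it also removes the design from the shrinkage factor.

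Section 1 fixes the model and the estimator. Section 2 gives the complete proof. Section 3 shows that the conditions on the shrinkage constant and the sample size are sharp.

## 1. Regression Model and Estimator

All statements are conditional on the treatment matrix $X=x\in\mathbb R^{n\times m}$, where $(\mathbf 1,x)$ has full column rank. Outcomes follow

$$
Y=\mathbf 1\alpha+x\beta+W\gamma+U,\qquad U\sim\mathcal N(0,\sigma^2 I_n),
$$

with $\sigma^2>0$. The controls $W\in\mathbb R^{n\times k}$ are independent of $U$ and have iid rows $\mathcal N(\alpha_W,\Sigma_W)$, with $\Sigma_W$ positive-definite. That their mean does not vary with treatment is the exogeneity assumption of Spiess (2017). As there, $k\ge3$ and $n\ge m+k+2$.

Write $\|v\|_A^2=v'Av$ and

$$
h=I_n-\mathbf 1\mathbf 1'/n,\qquad M=h\big(I_n-x(x'hx)^{-1}x'\big)h,\qquad S=W'MW.
$$

Let $\hat\beta^{\rm OLS}$ and $G=\hat\gamma^{\rm OLS}$ be the least-squares coefficients on $x$ and $W$ in the regression of $Y$ on $(\mathbf 1,x,W)$, and let $\mathrm{SSR}$ be its residual sum of squares. Spiess's two-step estimator is

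$$
\hat\gamma=\Big(1-\frac{p\,\mathrm{SSR}}{G'SG}\Big)G,\qquad
\hat\beta=(x'hx)^{-1}x'h\,(Y-W\hat\gamma).
$$

It equals $\hat\beta^{\rm OLS}$ at $p=0$. I abbreviate $s=n-m-1$ and $\nu=s-k\ge1$.

## 2. Dominance in a Spherical Normal-Means Problem

Replacing $(Y,W)$ by $(Y/\sigma,W\Sigma_W^{-1/2})$ leaves the shrinkage factor unchanged and divides $\beta$, $\hat\beta$ and $\hat\beta^{\rm OLS}$ by $\sigma$. In all calculations I therefore take $\sigma=1$ and $\Sigma_W=I_k$.

### 2.1 Separating the two steps

The first reduction is that of Spiess (2017), and I derive it here for completeness. Put $q_x=hx(x'hx)^{-1/2}$, and write the projection $M$ as $q_\perp q_\perp'$, where $q_\perp$ has $s$ orthonormal columns. The columns of $(q_x,q_\perp)$ are orthonormal and orthogonal to $\mathbf 1$, so $(q_x,q_\perp)'(U,W)$ has iid standard Normal entries.

After partialling out $(\mathbf 1,x)$, the statistics $S$, $G$ and $\mathrm{SSR}$ are the Gram matrix, coefficient vector and residual sum of squares in the regression of $q_\perp'Y=q_\perp'W\gamma+q_\perp'U$ on $q_\perp'W$. Normal least-squares theory gives

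$$
G\mid S\sim\mathcal N(\gamma,S^{-1}),\qquad \mathrm{SSR}\sim\chi^2_\nu\ \text{ independently of }(G,S). \tag{1}
$$

These three statistics are independent of $q_x'(U,W)$. Since $(x'hx)^{1/2}(\hat\beta-\beta)=q_x'U-q_x'W(\hat\gamma-\gamma)$, it follows for every $p$ that

$$
(x'hx)^{1/2}(\hat\beta-\beta)\ \big|\ G,S,\mathrm{SSR}\ \sim\ \mathcal N\big(0,\,(1+\|\hat\gamma-\gamma\|^2)\,I_m\big). \tag{2}
$$

### 2.2 Reversing the order of conditioning

The Wishart distribution $\mathcal W_k(r,A^{-1})$ is the law of $V=\sum_{i=1}^r Z_iZ_i'$ for iid $Z_i\sim\mathcal N(0,A^{-1})$. By this definition, $g'Vg\sim(g'A^{-1}g)\,\chi^2_r$ for any fixed $g$. For $r\ge k$, its density on positive-definite matrices $v$ is

$$
c_{k,r}\,(\det A)^{r/2}(\det v)^{(r-k-1)/2}e^{-\operatorname{tr}(Av)/2},
$$

where $c_{k,r}$ depends only on $k$ and $r$ (Muirhead, 1982, Theorem 3.2.1). In our model, $S\sim\mathcal W_k(s,I_k)$.

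For $g\ne0$, put $d=g-\gamma$, $A=I_k+dd'$ and $\lambda=\det A=1+\|d\|^2$. By (1), the density of $(G,S)$ at $(g,v)$ is proportional to

$$
(\det v)^{(s-k-1)/2}e^{-\operatorname{tr}(v)/2}\cdot(\det v)^{1/2}e^{-d'vd/2}
=(\det v)^{(s-k)/2}e^{-\operatorname{tr}(Av)/2}.
$$

Hence $S\mid G{=}g\sim\mathcal W_k(s+1,A^{-1})$, and $G$ has density proportional to $\lambda^{-(s+1)/2}$.

In particular, $G'SG\mid G{=}g\sim(g'A^{-1}g)\,\chi^2_{s+1}$. Using $A^{-1}=I_k-dd'/\lambda$ and then $d=g-\gamma$,

$$
\begin{aligned}
\lambda\,g'A^{-1}g
&=\|g\|^2+\|g\|^2\|d\|^2-(g'd)^2\\
&=\|g\|^2+\|g\|^2\|\gamma\|^2-(g'\gamma)^2\ =:\ Q(g).
\end{aligned}
$$

Thus $Q$ is a quadratic form, and $Q(g)\ge\|g\|^2$ by Cauchy–Schwarz.

Now define

$$
T=\frac{G'SG}{Q(G)}.
$$

Given $G=g$, it is distributed as $\chi^2_{s+1}/\lambda$, with density a constant times $\lambda^{(s+1)/2}t^{(s-1)/2}e^{-\lambda t/2}$. On multiplying by the density of $G$, the powers of $\lambda$ cancel. The density of $(G,T)$ is therefore proportional to

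$$
t^{(s-1)/2}e^{-\lambda t/2}
=t^{(\nu-1)/2}e^{-t/2}\cdot t^{k/2}e^{-t\|g-\gamma\|^2/2}.
$$

Reading off the two factors proves the following.

**Lemma 1 (Spherical representation).** *We have $T\sim\chi^2_{\nu+1}$ and $G\mid T\sim\mathcal N(\gamma,I_k/T)$.*

The variable $T$ depends on the unknown parameters. This does no harm, since it serves only to evaluate the risk at a given parameter value.

### 2.3 One integration by parts

The interval for $p$ in the next statement contains Spiess's interval $\big(0,\frac{2(k-2)}{n-m-k+2}\big)$.

**Theorem 1 (Unbiased improvement over least squares).** *Let $k\ge3$, $n\ge m+k+2$ and $0<p<\frac{2(k-2)}{n-m-k+1}$. For all parameter values, $\mathrm E[\hat\beta]=\beta$ and, almost surely,*

$$
\mathrm E\big[\|\hat\beta-\beta\|^2_{x'hx}\mid T\big]
<\mathrm E\big[\|\hat\beta^{\rm OLS}-\beta\|^2_{x'hx}\mid T\big]
=m\sigma^2\Big(1+\frac kT\Big). \tag{3}
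$$

*Whenever least squares has finite risk, that is, for $n\ge m+k+3$,*

$$
\mathrm E\big[\|\hat\beta-\beta\|^2_{x'hx}\big]
<\mathrm E\big[\|\hat\beta^{\rm OLS}-\beta\|^2_{x'hx}\big]. \tag{4}
$$

*Proof.* Let $f(g)=g/Q(g)$, so that $\hat\gamma=G-p\,\mathrm{SSR}\,f(G)/T$. Since $g'\nabla Q(g)=2Q(g)$ and $Q(g)\ge\|g\|^2$,

$$
\operatorname{div}f=\frac{k-2}{Q},\qquad \|f\|^2\le\frac1Q.
$$

Write $\mathrm E_T$ for expectation given $T$. By Lemma 1 and $k\ge3$, we have $0<\mathrm E_T[1/Q(G)]\le \mathrm E_T\|G\|^{-2}<\infty$. Integration by parts against the $\mathcal N(\gamma,I_k/T)$ density gives

$$
\mathrm E_T[(G-\gamma)'f(G)]=\frac1T\,\mathrm E_T[\operatorname{div}f(G)]=\frac{k-2}{T}\,\mathrm E_T\Big[\frac1{Q(G)}\Big].
$$

The singularity at the origin contributes nothing, because the boundary term on $\|g\|=\varepsilon$ is $O(\varepsilon^{k-2})$.

By (1), $\mathrm{SSR}$ is independent of $(G,T)$, with first two moments $\nu$ and $\nu(\nu+2)$. Expanding the square,

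$$
\begin{aligned}
\mathrm E_T\|\hat\gamma-\gamma\|^2
&=\frac kT-\frac{2p\nu}{T}\,\mathrm E_T[(G-\gamma)'f(G)]+\frac{p^2\nu(\nu+2)}{T^2}\,\mathrm E_T\|f(G)\|^2\\
&\le\frac kT-\frac{p\nu\,\big(2(k-2)-p(\nu+2)\big)}{T^2}\,\mathrm E_T\Big[\frac1{Q(G)}\Big].
\end{aligned} \tag{5}
$$

As $\nu+2=n-m-k+1$, the assumption on $p$ makes this strictly less than $k/T=\mathrm E_T\|G-\gamma\|^2$. Together with (2), this proves (3).

Since $T\sim\chi^2_{\nu+1}$, the mean of $1/T$ is finite exactly when $\nu\ge2$, that is, when $n\ge m+k+3$. In that case averaging (3) over $T$ gives (4).

Finally, for every $\nu\ge1$, Jensen's inequality and (3) give $\mathrm E\|\hat\beta-\beta\|_{x'hx}\le \mathrm E\sqrt{m(1+k/T)}<\infty$. So $\hat\beta$ is integrable, and its mean is $\beta$ by (2). $\square$

## 3. Sharpness of the Conditions

### 3.1 The shrinkage constant

At $\gamma=0$ we have $Q(g)=\|g\|^2$, so (5) is an equality for every real $p$. Both (3) and (4) then fail for any $p$ outside the interval in Theorem 1.

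### 3.2 The smallest sample size

Spiess (2017) states (4) also for $n=m+k+2$. There it would read $\infty<\infty$.

**Proposition 1 (Infinite risk with one residual degree of freedom).** *If $n=m+k+2$, then $\mathrm E\|\hat\beta-\beta\|^2_{x'hx}=\infty$ for all parameter values and every $p$, including $p=0$.*

*Proof.* By (2), it suffices to show that $\mathrm E\|\hat\gamma-\gamma\|^2=\infty$. Here $\nu=1$, so $T$ has density $e^{-t/2}/2$. Thus $\mathrm E[k/T]=\infty$, which settles $p=0$.

For $p\ne0$, put $b=1+\|\gamma\|^2$, so that $Q(g)\le b\|g\|^2$. Mean squared error is at least variance, and $\operatorname{Var}(\mathrm{SSR})=2$. Hence

$$
\mathrm E\big[\|\hat\gamma-\gamma\|^2\mid G,T\big]\ \ge\ \frac{2p^2\|f(G)\|^2}{T^2}\ \ge\ \frac{2p^2}{b^2T^2\|G\|^2}.
$$

Since $\mathrm E_T\|G\|^2=\|\gamma\|^2+k/T$, Jensen's inequality yields

$$
\mathrm E_T\|\hat\gamma-\gamma\|^2\ \ge\ \frac{2p^2}{b^2\,T\,(T\|\gamma\|^2+k)}.
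$$

The right-hand side is of order $1/T$ near zero, so its mean is infinite. $\square$

Theorem 1 therefore proves the original statement in every case in which it is true. At $n=m+k+2$, unbiasedness and the strict conditional improvement (3) still hold. Least squares also remains inadmissible among unbiased estimators there: the argument for (2), with $\hat\gamma=0$, shows that the regression without controls is unbiased and has finite risk.

## Conclusion

Given $T$, shrinkage of the control coefficients is a spherical Normal-means problem. It differs from the textbook one only in that $\|G\|^2$ in the denominator is replaced by a quadratic form $Q(G)\ge\|G\|^2$. The divergence formula holds for any positive-definite quadratic form, and the inequality bounds the squared length of the correction. The usual James–Stein argument thus gives dominance, while exogeneity of treatment gives unbiasedness.
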